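# Aligned in Hindsight, Executed in Order: Sharp Limits for Imitation from Task Decompositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A language plan can fit every demonstration after the fact and still be impossible to follow as an episode unfolds. PALO (Myers et al., 2024) scores a plan of $K$ subtasks by its best alignment to each demonstration, and its analysis treats this score as the regret of the executed policy. We determine the worst-case gap between the two when losses lie in $[0,1]$ and subtasks are executed in order, by a rule that knows the environment and sees every subtask's current loss. If the aligned regret is $\varepsilon=K^{-1/\kappa}$, the worst-case executed regret tends to $0$ for $\kappa<1$ and to $1$ for $\kappa>1$. If at most one subtask is useful at each step, the limit is instead $1-2^{-\lfloor\kappa\rfloor}$ for non-integer $\kappa$. Under the same restriction and for fixed $\varepsilon\in(0,1)$, the best guaranteed accuracy is $2^{-(1+o(1))\log K/\log\log K}$. As a consequence, PALO's regret bound is false, and no in-order switching rule repairs it: with an exact vision-language model and no distribution shift, the bound can tend to $0$ while the regret tends to $1$.

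## 1 Introduction

A plan tells a robot what to do, but leaves open when to move on. Suppose a demonstrator who is wiping a table starts to reach for a cup. This may begin the next subtask, or the demonstrator may go back to wiping. Anyone holding the full recording can tell which. A robot has to decide now, and if it runs its plan in order, it cannot take the decision back.

Policy Adaptation via Language Optimization (PALO) [1] selects a plan from the full recordings. A vision-language model (VLM) proposes decompositions, each is aligned to the demonstrations, and the best fit is executed. The regret proof in [1] bounds the loss of the best alignment and then identifies it with the regret of the returned policy. PALO itself switches subtasks by a clock, so one might hope that a better switching rule would justify this step. How much of a plan's hindsight performance can any switching rule keep?

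We answer this question with lower bounds for all in-order rules and matching upper bounds. Call a plan *exclusive* if at most one of its subtasks is useful at each step. For losses in $[0,1]$ and hindsight regret $\varepsilon$, the worst-case regret of the best rule is as follows, with $K\to\infty$ in the last two rows.

| Regime | General plans | Exclusive plans |
|---|---|---|
| $K\varepsilon\to0$ | $(1+o(1))\sqrt{2(K-1)\varepsilon}$ | $(1+o(1))\sqrt{2(K-1)\varepsilon}$ |
| $\varepsilon=K^{-1/\kappa}$, fixed non-integer $\kappa>1$ | $1-K^{-\Theta(1)}$ | $1-2^{-\lfloor\kappa\rfloor}+o(1)$ |
| fixed $\varepsilon\in(0,1/2]$ | $1-K^{-\Theta(1)}$ | $1-2^{-(1+o(1))\log K/\log\log K}$ |

The lower bounds come from rare false starts, which cost little in hindsight but can halve the accuracy of every rule. For exclusive plans, each halving uses up a factor of about $1/\varepsilon$ in the number of subtasks. We give a rule showing that this rate is optimal. For general plans, a second useful subtask can cover for the false start, and the damage compounds much faster.

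## 2 Related Work

**Aligning plans to demonstrations.** Hindsight alignment is a form of dynamic time warping [2]. Online alignment [3] and learned termination policies for task sketches [4] are practical ways to switch without seeing the future. The closest result to ours is Theorem 3.7 of [1], which we refute in Section 4. Our lower bounds also cover every learned termination policy that runs the plan in order.

**Prophet inequalities.** Hill and Kertz [5] compare a single stopping decision with hindsight for bounded, dependent rewards. Cristi and Oren [6] treat paths in acyclic graphs, with values independent across nodes and ratios governed by the graph's width. Merlis et al. [7] bound the value of reward lookahead in reinforcement learning. Our losses may be arbitrarily dependent over time, and we ask what happens when the hindsight path is nearly perfect. We know of no earlier bounds of the kind in the table.

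**Monotone subsequences.** The exclusive case contains online selection of a nondecreasing subsequence. For independent samples from a continuous distribution, this problem is well understood, and the online loss is a constant factor [8, 9]. We treat worst-case, nearly sorted inputs.

**Borrowed ideas.** Recursive substitution gives the edit-distance query lower bounds of Andoni et al. [10]. Charging windows that contain many errors is standard in estimating sortedness [11]. Spending one bit per scale follows the covering of Lipschitz functions by Kolmogorov and Tikhomirov [12]. Our Creep routine resembles frugal quantile tracking [13], and the random threshold in Theorem 1 is in the style of ski rental [14].

## 3 Executing a Decomposition in Order

### 3.1 Notation

Fix a plan $c_{1:K}$ and a horizon $H$. An *instance* is a finitely supported random sequence of states $s_{1:H}$, where $s_t$ determines a loss $e_t(k)\in[0,1]$ for each subtask $k$. In [1], with one-dimensional actions, this loss is
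$$e_t(k)=|\tilde\pi(s_t,c_k)-\pi_\beta(s_t)|^2,$$
where $\tilde\pi$ is the pre-trained policy and $\pi_\beta$ is the expert. We call $r_t(k)=1-e_t(k)$ the *reward*. An instance is *exclusive* if at each step at most one subtask has positive reward.

A *schedule* is a sequence $1\le k_1\le\dots\le k_H\le K$, that is, an ordered partition of time with empty blocks allowed. Its *regret* is $\frac1H\sum_te_t(k_t)$, and its *accuracy* is one minus its regret. Logarithms are natural unless marked otherwise.

### 3.2 Problem Statement

A *switching rule* produces a schedule in which $k_t$ depends only on $s_{1:t}$ and an independent random seed. It may depend on the distribution of the instance, and it sees all current losses before it chooses. Define
$$R_{\rm hind}=\mathbb E\min_{k_{1:H}}\frac1H\sum_te_t(k_t),\qquad R_{\rm exec}=\inf_{\text{rules}}\mathbb E\,\frac1H\sum_te_t(k_t).$$
The first quantity is the population version of PALO's objective. We study
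$$\Gamma(K,\varepsilon)=\sup\{R_{\rm exec}: R_{\rm hind}\le\varepsilon\},$$
where the supremum is over instances with $K$ subtasks and any horizon. We write $\Gamma_{\rm ex}$ for the supremum over exclusive instances.

### 3.3 Building Plans That Cannot Be Followed

Our hard instances run in rounds. A round first rewards a *lure* subtask for one unit of time. With probability $1/L$, it then rewards an earlier subtask for $L$ units. A rule that takes the lure forfeits this long stretch, so it earns about half of the reward whichever choice it makes. A hindsight schedule skips the lure only when necessary and has regret at most $1/L$. Replacing each subtask by a copy of the whole construction halves the accuracy again.

For general plans we add a *fallback*, a harder copy that runs alongside the lure at even earlier subtasks. The hindsight schedule uses it whenever it skips the lure, and is hurt only if it needs fallbacks at many levels at once. Appendix B gives both constructions.

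### 3.4 A Switching Rule for Exclusive Plans

Set
$$\Lambda=\log\frac{\log K}{\varepsilon},\quad Z=\lceil\Lambda^3\rceil,\quad b=\lfloor e^\Lambda/\Lambda^9\rfloor,\quad W=12Zb,\quad D=\lceil\log_bK\rceil .$$
Place the subtasks in order at the leaves of a $b$-ary tree of depth $D$. Number the children of each node $0,\dots,b-1$.

It is convenient to rescale time to $[0,1)$ and turn the rewards into a stream $\xi$. If $r_t(k)>0$, then $\xi=k$ on an initial fraction $r_t(k)$ of step $t$. At all other times $\xi$ is blank. A node is *seen* while $\xi$ lies under it.

**Algorithm 1.** Activate the root at time $0$ with scale $\lambda=1/W$. An active internal node with scale $\lambda$ runs one of the routines below, counting time from its own activation. Activating a child permanently stops the previously active child and its descendants.

- **Jump.** When a child above the active one (any child, if none is active) has been seen for total time $\lambda$, activate it with scale $\lambda$.
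- **Creep.** Put $\lambda'=3\lambda/W$ and activate child $0$. Whenever children above the active one have been seen for total time $\lambda'$ since the last activation, activate the next child. All children receive scale $\lambda'$.
- **Guess$(j,h,i)$**, for integers $0\le j<b$, $h\ge1$ and $1\le i\le W^{h+1}$. Put $\lambda'=\lambda W^{-h}$. When child $j$ has been seen for total time $i\lambda'$, activate it with scale $\lambda'$. Activate no other child.

Draw one routine for each level, independently. Each Guess$(j,h,i)$ has probability $W^{-5h}$, so the guesses have total probability at most $\sum_hW^{-2h}\le1/W$. At the root, Jump gets the remaining probability. At other levels, Jump and Creep share it equally.

A time is *accepted* if $\xi$ is then an active leaf. At each step, the rule moves to the rewarded subtask if some time in that step is accepted, and otherwise stays where it is.

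Accepted values never decrease, so this is a switching rule. Its accuracy is at least the measure of the accepted times.

### 3.5 Analysis

Our first result covers small hindsight regret.

**Theorem 1.** *Let $K\ge2$, $\varepsilon>0$ and $y=\sqrt{2(K-1)\varepsilon}\le1$. Then*
$$y-\tfrac12y^2\le\Gamma_{\rm ex}(K,\varepsilon)\le\Gamma(K,\varepsilon)\le y+\varepsilon .$$

Once $\varepsilon$ is polynomially larger than $1/K$, general plans can lose almost everything.

**Theorem 2.** *For every $\gamma\in(0,1)$ there is $\nu>0$ such that, for all large $K$ and all $\varepsilon\in[K^{-\gamma},1/2]$,*
$$1-K^{-\nu}\le\Gamma(K,\varepsilon)\le1-\frac1{2K}.$$
*The lower bound is attained by an instance with $0/1$ losses and $K<H\le2K$.*

Exclusive plans lose accuracy one halving at a time.

**Theorem 3.** *Fix $\varepsilon_0<1$. There is a constant $C$ such that, for all large $K$ and all $0<\varepsilon\le\varepsilon_0$, the accuracy $V=1-\Gamma_{\rm ex}(K,\varepsilon)$ satisfies*
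$$\log_2\frac1V\ \ge\ \Big(1-\frac C\Lambda\Big)\Big\lfloor\frac{\log K}{\Lambda+C\log\Lambda}\Big\rfloor-\frac C\Lambda,\tag{1}$$
$$\log_2\frac1V\ \le\ \Big(1+\frac C\Lambda\Big)\Big\lfloor\frac{\log K}{\Lambda-C\log\Lambda}\Big\rfloor+\log_2\frac1{1-\varepsilon}+\frac C\Lambda.\tag{2}$$
*Algorithm 1 attains (2) without knowing the distribution of the instance.*

The proofs are in Appendices A–C. If $\varepsilon=K^{-1/\kappa}$, then $\log K/\Lambda\to\kappa$. If $\varepsilon$ is fixed, then $\Lambda\sim\log\log K$. Theorem 3 therefore gives
$$\Gamma_{\rm ex}(K,K^{-1/\kappa})\to1-2^{-\lfloor\kappa\rfloor}\quad(\kappa>0\text{ non-integer}),$$
$$1-\Gamma_{\rm ex}(K,\varepsilon)=2^{-(1+o(1))\log K/\log\log K}\quad(\varepsilon\in(0,1)\text{ fixed}).$$

## 4 Consequences for PALO

PALO draws $M$ plans from a VLM distribution $p_{\mathcal M}$ and $N$ uniform partitions for each plan. It returns the plan with the least total loss on $n$ demonstrations, using the best sampled partition for each demonstration. Theorem 3.7 of [1] bounds its regret on a target task distribution by
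$$R(\hat\pi;\rho_{\rm prior})+\Delta_{\rm TV}+\Delta_{\rm KL}+\frac{\sqrt M+\sqrt{n\log(Mn)}}{n}+\frac1M+\frac1K+N^{-2/K}.\tag{3}$$
Here $\hat\pi$ is the unadapted policy, which mixes over plans from the true distribution $p$. The term $\Delta_{\rm TV}$ vanishes when the prior and target subtask marginals agree, and $\Delta_{\rm KL}$ vanishes when $p_{\mathcal M}=p$.

**Corollary 4.** *For every $\gamma\in(0,1)$ there is $\nu>0$ such that the following holds for all large $K$. There is a problem with one-dimensional actions, $\rho_{\rm target}=\rho_{\rm prior}$ and $p_{\mathcal M}=p$, and there are values of $M,n,N$, for which (3) is $O(K^{-\gamma})$. Yet the plan PALO selects has expected regret at least $1-K^{-\nu}$ under every switching rule, including rules trained on the demonstrations.*

The proof is in Appendix D. PALO's own random clock is a switching rule, so (3) is false. Moreover, for this selection method and any in-order execution, the term $1/K$ cannot be replaced by any function of $K$ that stays bounded away from $1$. In this example, adaptation turns a nearly perfect policy into a nearly worthless one.

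Theorem 1 says what can be recovered. A selected plan with hindsight regret $\varepsilon$ can be executed with regret at most $\sqrt{2(K-1)\varepsilon}+\varepsilon$, and the leading term is optimal as $K\varepsilon\to0$.

## 5 Discussion

In the worst case, a good hindsight alignment certifies a plan only when its regret is small compared with $1/K$. Beyond that scale, a guarantee needs assumptions on the environment, a way to return to earlier subtasks, or a score computed with the switching rule that will be deployed.

**Limitations and Future Work.** Our instances are synthetic and do not contradict the experiments in [1]. The lower bounds concern in-order execution only. The upper bounds allow skipped subtasks and assume that current losses can be evaluated from the state, which may be hard to learn from a few demonstrations. We do not determine the best exponent $\nu$ in Theorem 2, or the limit in Theorem 3 at integer $\kappa$.

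## A Proof of Theorem 1

**Upper bound.** Draw $\Theta$ uniformly from $[0,\theta]$ and start at subtask $1$. At step $t$, advance as long as the current subtask $k$ satisfies $k<K$ and the regret already paid on $k$, plus $e_t(k)/H$, exceeds $\Theta$. Each subtask below $K$ then costs at most $\Theta$.

Let $v$ be an optimal schedule and let $O$ be its regret. Suppose $O\le\Theta$. We claim that the rule never overtakes $v$. Otherwise it first does so by leaving $k=v_t$ at some step $t$. At each earlier step $s$ on which it played $k$, we have $k\le v_s\le v_t=k$. So $v$ also paid all the regret that triggered the move, which contradicts $O\le\Theta$.

In particular, when $O\le\Theta$ the rule pays at most $O$ on subtask $K$. Its regret is therefore always at most $(K-1)\Theta+O+\mathbf 1\{O>\Theta\}$. The expectation is at most $(K-1)\theta/2+\varepsilon+\varepsilon/\theta$. Taking $\theta=\sqrt{2\varepsilon/(K-1)}$ gives $y+\varepsilon$.

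**Lower bound.** Put $m=K-1$ and divide the first $mL\le H$ steps into $m$ phases of length $L$. Each step has one correct subtask, with loss $0$, and the others have loss $1$. The state shows which is correct. By default it is $j+1$ during phase $j$, and $K$ after the last phase. Draw $X$ uniformly from $\{1,\dots,H\}$. If $X$ lies in phase $j$, the correct subtask becomes $j$ at all steps after $X$.

A hindsight schedule follows the default but, if $X$ lies in phase $j$, never goes beyond $j$. Thus $R_{\rm hind}\le mL(L+1)/(2H^2)$.

Fix a rule and its seed. Let $\bar k_t$ be its choice at step $t$ on the default history, which is the history it sees whenever $X\ge t$. Consider a step $t$ in phase $j$.

- If $\bar k_t\le j$, the rule errs at step $t$ whenever $X\ge t$.
- If $\bar k_t>j$, the rule errs at all $H-t$ later steps when $X=t$.

Either case contributes at least $(H-t)/H^2$ to the expected regret. No error is counted twice, because errors of the first kind occur by step $X$ and those of the second kind occur after it. Hence $R_{\rm exec}\ge\sum_{t\le mL}(H-t)/H^2$.

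Let $H\to\infty$ with $mL/H\to y'<y$. The hindsight bound tends to $y'^2/(2m)<\varepsilon$, and the execution bound tends to $y'-y'^2/2$. Now let $y'\uparrow y$. ∎

## B Proofs of Theorem 2 and Inequality (1)

We work in continuous time so that instances can be stretched and nested. A *scenario* is a finitely supported random right-continuous step function of observations on $[0,1)$. The current observation determines a $0/1$ reward on each of finitely many ordered *rows*. Hindsight regret is defined as before.

A *visitor* is a nondecreasing right-continuous path adapted to the observations and an independent seed. Besides the rows, it may occupy an unrewarded position below all rows or one above all rows. It *enters* if it is ever at or above the first row. Let $\tau$ be the total time it spends on rows.

Fix $\delta\in(0,1/4]$. A scenario has *price* $x$ if every visitor satisfies
$$\mathbb E[\text{total reward}]\le x\big(\mathbb E\tau+\delta\Pr(\text{enters})\big).\tag{4}$$
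A single row that always pays has any price $x\ge1$. A *blank* scenario, which never pays, has any price $x\ge0$.

A scenario whose breakpoints are multiples of $1/H$ is an instance of horizon $H$, with the history of observations as its state. Its hindsight regret is unchanged, since a path may as well stay on the best row it visits in each cell. By (4), every switching rule has accuracy at most $(1+\delta)x$. Adding unrewarded rows at the top preserves these bounds.

**Lemma B.1.** *Let $\phi\in(0,1]$, let $L\ge1$ be an integer, and put*
$$T=\lceil18L/\delta\rceil,\qquad Q=3T,\qquad \chi=\frac{1+\phi}{1+3\delta}.$$
*Let $F$ and $G$ have $K'$ rows each, prices $x$ and $(1-\phi)x$, and hindsight regrets $\varepsilon_F$ and $\varepsilon_G$. Then there is a scenario with $QK'$ rows, price $x/\chi$, and hindsight regret at most $\varepsilon_F+(\phi/L)\varepsilon_G$.*

*It is exclusive if $F$ is exclusive and $G$ is blank. If the breakpoints of $F$ and $G$ are multiples of $1/H'$, then its breakpoints are multiples of $1/(TH')$.*

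**Proof of (1).** Take $\phi=1$, $\delta=1/\Lambda$ and $L=\lceil e^\Lambda\rceil$, so that $\log Q\le\Lambda+O(\log\Lambda)$. Start from one row that always pays. Apply Lemma B.1 with $G$ blank, $d=\lfloor\log K/\log Q\rfloor$ times.

The result is exclusive and has at most $K$ rows. Its hindsight regret is at most $d/L\le e^{-\Lambda}\log K=\varepsilon$. Every rule has accuracy at most $(1+\delta)\big((1+3\delta)/2\big)^d$. Taking logarithms gives (1). ∎

**Proof of Theorem 2.** Playing one uniformly random subtask throughout has expected accuracy at least $(1-\varepsilon)/K$. This gives the upper bound.

For the lower bound, fix $\gamma<\gamma'<\beta<1$. Choose $\phi$ small enough that $(1+\phi)(1-\phi)^\beta>1$, and then $\delta$ small enough that
$$g:=\chi(1-\phi)^\beta>1 .$$
Since $Q\le60L/\delta$, we can choose $L$ so that $2L^{-\beta}\le Q^{-\gamma'}$.

Let $S_0(x)$ be a single row that always pays if $x\ge1$ and is blank otherwise. Obtain $S_d(x)$ from Lemma B.1 with
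$$F=S_{d-1}(\chi x),\qquad G=S_{d-1}\big((1-\phi)\chi x\big).$$
By induction, $S_d(x)$ has $Q^d$ rows, price $x$, and hindsight regret at most
$$\sum_{j=0}^d\binom djL^{-j}\,\mathbf 1\{x\chi^d(1-\phi)^j<1\}.$$
For $x=g^{-d}$, the indicator vanishes unless $j>\beta d$. The sum is then at most $2^dL^{-\beta d}\le Q^{-\gamma'd}$.

Take $d=\lfloor\log_QK\rfloor$. For large $K$, the hindsight regret is at most $(K/Q)^{-\gamma'}\le K^{-\gamma}$. Every rule has accuracy at most $2g^{-d}\le K^{-\nu}$, for any fixed $\nu<\log_Qg$ and large $K$. The horizon can be any multiple of $T^d\le K$, and one such multiple lies in $(K,2K]$. ∎

**Proof of Lemma B.1.** We build the scenario on $[0,T)$ and rescale at the end. Divide the rows into $3T$ consecutive bands of $K'$ rows. Round $i$ uses bands $3i-2$, $3i-1$ and $3i$, called its *fallback*, *dwell* and *lure* bands. A round runs as follows.

1. For one unit of time, the *probe*, run a copy of $G$ on the fallback band and a copy of $F$ on the lure band.
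2. Reveal a coin with heads probability $\phi/L$.
3. On heads, run a copy of $F$ on the dwell band, stretched to length $L$. On tails, end the round.

Start a new round whenever at least $L+1$ units remain. There are fewer than $T$ rounds. Fill any remaining time, an integer at most $L$, with a stretched copy of $F$ on band $3T$. All copies and coins are independent, and rows outside the running copies pay nothing. The claims about exclusivity and breakpoints are immediate.

*Hindsight regret.* On tails, follow the best path in the lure band. On heads, follow the best paths in the fallback band and then in the dwell band. Finish with the best path in the last copy. This path is nondecreasing. It spends at most $T$ units in copies of $F$, and at most $T\phi/L$ units in copies of $G$ in expectation. The coins are independent of the copies, so the claimed bound follows.

*Price.* Put $x'=x/\chi$, so that $x(1+\delta)\le4x'$. A visitor restricted to one copy is a visitor of that copy: the past and any simultaneous copy act as its seed. By (4), a copy of $F$ of length $l$ pays it at most $x(1+\delta)l$ times the probability of entering that copy.

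First consider a round just before which the visitor is on a row. Condition on the past. Let $q$ be the probability that the visitor is at or above the lure band at some time during the probe. Let $\tau_G$ and $\tau_F$ be its times in the fallback and lure bands during the probe. Then $\tau_G+\tau_F\le1$ and $\mathbb E\tau_F\le q$.

A visitor that has reached the lure band cannot collect from the dwell band. Its expected reward in the round is therefore at most
$$
\begin{aligned}
&(1-\phi)x(\mathbb E\tau_G+\delta)+x(\mathbb E\tau_F+\delta)+(1-q)\tfrac\phi L\,x(1+\delta)L\\
&\qquad\le x\big[1-\phi+\phi q+2\delta+(1-q)\phi(1+\delta)\big]\le x(1+3\delta)=x'(1+\phi).
\end{aligned}
$$
This is $x'$ times the expected length of the round. All such rounds except the last are spent entirely on rows. Together they therefore pay at most $x'\big(\mathbb E\tau+(L+1)\Pr(\text{enters})\big)$.

Next consider a round just before which the visitor has not entered. Given the past, its copies pay at most $4x'(L+2)$ times the probability of entering during that round. These entry events are disjoint, so such rounds pay at most $4x'(L+2)\Pr(\text{enters})$ in total.

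Rounds that begin with the visitor above all rows pay nothing. The last copy pays at most $4x'L\Pr(\text{enters})$. The total is at most
$$x'\big(\mathbb E\tau+(9L+9)\Pr(\text{enters})\big).$$
Since $9L+9\le\delta T$, rescaling time gives (4) with price $x'$. ∎

## C Proof of Inequality (2)

We show that a typical moment of the hindsight schedule is accepted with probability about $2^{-(D-1)}$. In this appendix, $s$ and $t$ denote continuous times. Put $\eta=1/(ZW)$.

Fix a realization of the instance and an optimal schedule $v$, viewed as a step function. Let $S=\{t:\xi(t)=v(t)\}$. Its measure $|S|$ is the accuracy of $v$.

**Local time.** For an internal node $w$, keep the times at which both $\xi$ and $v$ lie under $w$, and close up the gaps to form an interval $[0,m_w)$. On this interval, let $y(s)$ be the child containing $\xi$ and let $z(s)$ be the child containing $v$. The function $z$ is nondecreasing. Call $s$ an *error* if $y(s)\ne z(s)$, and let $E_w$ be the measure of the errors.

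A time belongs to at most one node on each level. It can be an error only at the last common ancestor of $\xi$ and $v$, and only if it is outside $S$. Hence
$$\sum_wm_w\le D,\qquad\sum_wE_w\le1-|S|.\tag{5}$$

For a non-error local time $t$, put $j=z(t)$. Let $\sigma$ be the first local time at which $z=j$, and let $a=t-\sigma$ be the *age* of $t$. Call $t$ *regular* at $w$ if the following hold.

- **(R1)** For all $s\le t$, the errors in $[s,t]$ have measure at most $\eta(t-s)$.
- **(R2)** $a\ge m_w/(Zb)$, and $j-z(s)\le Zb(t-s)/m_w$ for all $s\le t$.
- **(R3)** $t-s\le Za\,(j-z(s))$ for all $s<\sigma$.

Also define
$$Y_w(t)=\sup_{0\le s<t}\frac{t-s}{|\{s'\in[s,t]:y(s')=z(s')=j\}|}\ \ge1,$$
which is finite for almost every non-error $t$.

**The invariant.** Let $t\in S$ and let $w$ be a node on the path to the leaf $\xi(t)$. Say that $w$ *holds* $t$ if three conditions are met:

1. $w$ is active at time $t$.
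2. Between its activation and $t$, it was seen only while $v$ lay under it.
3. The total time $A$ for which it was seen in this period satisfies $\lambda\le A\le W\lambda$, where $\lambda$ is its scale.

If the leaf holds $t$, then $t$ is accepted. If an internal node holds $t$, its input so far is exactly $y$ on the local interval $[s_0,t]$, where $s_0=t-A$. Its child $j$ meets condition 2 if it is activated at a local time at least $\sigma$.

**Lemma C.1.** *Suppose $w$ holds $t$, and $t$ is regular at $w$. Put $B=\min(a,A)$. Then child $j$ holds $t$ if $B\ge3\lambda$ and $w$ runs Jump, or if $B<3\lambda$ and $w$ runs Creep.*

**Lemma C.2.** *Suppose $w$ holds $t$ and $Y_w(t)<\infty$. Put $h=\lceil\log_W(2Y_w(t))\rceil$. For some $i$, child $j$ holds $t$ if $w$ runs Guess$(j,h,i)$.*

**Lemma C.3.** *Among the non-error times of $w$, the irregular ones have measure $O(E_w/\eta+m_w\log b/Z)$. The integral of $\log^+(Y_w/W^2)$ over the non-error times is at most $m_w/W$.*

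**Proof of (2).** Remove from $S$ the times whose age at the root is below $3/W$, and call the rest $S'$. This removes measure at most $3b/W\le1/Z$. The root holds every $t\in S'$, with $B\ge3\lambda$, so Lemma C.1 never asks it to run Creep.

For almost every $t\in S'$, Lemmas C.1 and C.2 specify one routine per level under which $t$ is accepted. Use Lemma C.1 where $t$ is regular and Lemma C.2 elsewhere. The probability of drawing these routines is at least
$$2^{-(D-1)}(1-1/W)^De^{-X(t)},\qquad X(t)=\sum_{w:\ t\text{ irregular at }w}5h_w(t)\log W,$$
where the sum is over ancestors of $\xi(t)$ and $h_w(t)$ is the value in Lemma C.2.

We have $h_w\log W\le4\log W+\log^+(Y_w/W^2)$. Lemma C.3 and (5) therefore give
$$\mathbb E\int_{S'}X=O\Big(\log W\Big(\frac\varepsilon\eta+\frac{D\log b}Z\Big)+\frac DW\Big).$$
For large $\Lambda$ we have $\log b\le\log W\le\Lambda\le W$. Also
$$\varepsilon/\eta=12Z^2b\,\varepsilon=O(\log K/\Lambda^3)=O(D/\Lambda^2).$$
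Hence $\mathbb E\int_{S'}X=O(D/\Lambda)$.

Let $\alpha=\mathbb E|S'|\ge1-\varepsilon-1/Z$, which is bounded below in terms of $\varepsilon_0$. Apply Jensen's inequality jointly over the instance and $t\in S'$. The expected accepted measure is at least
$$\alpha\,2^{-(D-1)}\exp\big(-O(D/\Lambda)\big).$$
Finally, $D-1\le\lfloor\log K/\log b\rfloor$ and $\log b\ge\Lambda-10\log\Lambda$. This proves (2). ∎

**Proof of Lemma C.1.** All times below are local. Write $A'$ for the time for which child $j$ is seen between its activation and $t$.

*Jump.* By (R1), the errors in $[s_0,t]$ have measure at most $\eta W\lambda<\lambda$. Children above $j$ are seen only at errors, and so is child $j$ before $\sigma$. Thus no child above $j$ is activated by time $t$, and $j$ is not activated before $\sigma$. On $[t-B,t]$, child $j$ is seen for at least $B-\lambda\ge2\lambda$. So it is activated, and $\lambda\le A'\le A\le W\lambda$.

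*Creep.* Here $\lambda'=3\lambda/W=\lambda/(4Zb)$. Let $\tau_i$ be the activation time of child $i$, with $\tau_0=s_0$. Let $f(s)$ be the active child at time $s$, taken right-continuous.

**Child $j$ is not activated early.** Suppose $\tau_j<\sigma$. Then $s_0<\sigma$, so $a=B<3\lambda$. Let $i$ be the largest index at most $j$ with $z(\tau_i)\ge i$. It exists because $0$ qualifies, and $i<j$ because $z(\tau_j)<j$.

For $i\le l<j$, maximality gives $z\le l$ on $[\tau_l,\tau_{l+1}]$. In particular $z(\tau_i)=i$, and all the time counted toward activating children $i+1,\dots,j$ consists of errors. By (R1) and (R3),
$$\lambda'(j-i)\le\eta(t-\tau_i)\le\eta Za(j-i)<\frac{3\lambda}W(j-i),$$
which is a contradiction. Hence $\tau_j\ge\max(\sigma,s_0)=t-B$.

**Child $j$ is activated by $t^*=t-B/2$.** Suppose not. Then $f<j=z$ on $[t-B,t^*]$. Let $s_1\in[s_0,t-B]$ be the least time such that $f<z$ throughout $[s_1,t^*]$. Every non-error time in this interval counts toward an activation. By (R1), these times have measure at least
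$$t^*-s_1-\eta(t-s_1)\ge(t-s_1)/4 .$$
Since $j$ is not reached,
$$(t-s_1)/4<\lambda'\,(j-f(s_1)).\tag{6}$$

We claim that $j-f(s_1)\le Zb(t-s_1)/\lambda$. If $s_1=s_0$, this follows from $j<b$ and $t-s_0\ge\lambda$. Otherwise minimality of $s_1$ gives $f(s_1)\ge z(s_1-)$, and the claim follows from (R2) and $m_w\ge A\ge\lambda$. As $\lambda'=\lambda/(4Zb)$, the claim contradicts (6).

**Child $j$ holds $t$.** The errors in $[t-B,t]$ have measure at most $\eta B<\lambda'$, so $j$ stays active until $t$. By (R2), $B\ge\lambda/(Zb)=4\lambda'$. Therefore
$$\lambda'\le(1-\eta)B/2\le A'\le B<3\lambda=W\lambda'.\qquad∎$$

**Proof of Lemma C.2.** Let $P$ be the total time for which $j$ is seen in $[s_0,t]$, and let $P'$ be the part that falls after $\sigma$. With $\lambda'=\lambda W^{-h}$,
$$2\lambda'\le\lambda/Y_w(t)\le P'\le P\le W^{h+1}\lambda'.$$
Take $i=\lfloor P/\lambda'\rfloor-1$, which lies in the permitted range. After its activation, child $j$ is seen for time $P-i\lambda'\in[\lambda',2\lambda')$. This is less than $P'$, so the activation occurs after $\sigma$. No other child is activated. ∎

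**Proof of Lemma C.3.** We use the one-dimensional covering inequality. For finite Borel measures $\mu_1,\mu_2$ on the line, the union of all nondegenerate intervals $J$ with $\mu_1(J)>\theta\mu_2(J)$ has $\mu_2$-measure at most $2\mu_1(\mathbb R)/\theta$. Indeed, countably many of these intervals have the same union. Any finite subfamily can be thinned, keeping its union, until no point lies in three intervals.

For (R1), let $\mu_1$ be length restricted to the errors and let $\mu_2$ be length. The condition fails on measure at most $2E_w/\eta$.

For (R2), the age condition fails on measure at most $m_w/(Zb)$ for each child, and so at most $m_w/Z$ in total. For the second condition, take $\mu_1=dz$, which has mass below $b$, and let $\mu_2$ be length. It fails on measure at most $2m_w/Z$.

For (R3), let $l_i$ be the length of $\{z=i\}$ and put $U_j=\sum_{i<j}l_i/(j-i)$. For $s<\sigma$,
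$$t-s\le a+\sum_{i=z(s)}^{j-1}l_i\le(j-z(s))(a+U_j).$$
So (R3) can fail only if $a<U_j/(Z-1)$. These times have measure at most
$$\sum_j\frac{U_j}{Z-1}\le\frac{m_w(1+\log b)}{Z-1}.$$

Finally, for each child $j$, let $\mu_1$ be length and let $\mu_2$ be length restricted to $\{y=z=j\}$. Summing the covering inequality over $j$ gives $|\{Y_w>\theta\}|\le2bm_w/\theta$. Hence
$$\int\log^+(Y_w/W^2)\le\int_{W^2}^\infty\frac{2bm_w}{\theta^2}\,d\theta=\frac{2bm_w}{W^2}\le\frac{m_w}W.\qquad∎$$

## D Proof of Corollary 4

Take the instance of Theorem 2 with $R_{\rm hind}\le K^{-\gamma}$. Use its history of observations as the state, with a fixed initial state and transitions that ignore the action. There is a single task, shared by the prior and target distributions.

The expert always plays $\zeta=1/K$. We take its noise to be zero; a sufficiently small variance changes all scores by an arbitrarily small amount. There are two plans.

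- Under subtask $k$ of the *decoy* plan, the pre-trained policy plays $\zeta$ if $r_t(k)=1$ and $1-\zeta$ otherwise. Its loss is $(1-2\zeta)^2e_t(k)$.
- Under every subtask of the *safe* plan, it plays $\zeta+\sqrt{2K^{-\gamma}}$. Its loss is always $2K^{-\gamma}$.

Let $p=p_{\mathcal M}$ give the decoy probability $1/K$. Then $\Delta_{\rm TV}=\Delta_{\rm KL}=0$ and $R(\hat\pi;\rho_{\rm prior})\le2K^{-\gamma}+1/K$.

Set $M=K^2$ and $n=K^6$. Choose $N$ so large that $N^{-2/K}\le1/K$ and, with probability at least $1-1/K$, every partition is sampled for every proposal. Then (3) is $O(K^{-\gamma})$.

The decoy is proposed with probability at least $1-e^{-K}$. By Hoeffding's inequality, its average hindsight loss on the demonstrations is below $2K^{-\gamma}$ with probability at least $1-\exp(-2nK^{-2\gamma})$. PALO therefore selects it with probability $1-O(1/K)$.

The test episode is independent of the demonstrations, so they can be absorbed into the seed of any switching rule. Theorem 2 now gives regret at least $(1-O(1/K))(1-K^{-\nu})$. Decreasing $\nu$ completes the proof. ∎

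**Other readings of the model.** The refutation does not depend on two conventions that we chose.

*Empty blocks.* If partitions must have nonempty blocks, use a horizon $H\ge K^4$. Moving each cut by at most $K$ steps makes all blocks nonempty and changes at most $K^2$ steps. The decoy's hindsight loss grows by at most $K^{-2}$, and the proof goes through.

*Modes.* We averaged regret over a policy's internal randomness. One could instead evaluate $\hat\pi$ and PALO's policy at the modes of their equal-variance Gaussian mixtures. If components of total weight $1-q$ share a mean, the other components have posterior weight at most $q/(1-q)$ at a global mode. The mode therefore lies within $q/(1-q)$ of the shared mean.

For $\hat\pi$, we have $q\le1/K$, so its regret is still $O(K^{-\gamma})$. For PALO's clock running the decoy, let $q$ be the weight of the correct action. Its average over steps and episodes is at most $K^{-\nu}$, so the regret is still $1-O(K^{-\nu})$.
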